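# Polynomial-time estimation of additive frontier functions with an unknown link

Claude

*Autonomous unpublished manuscript*

Additive frontier models avoid the curse of dimensionality and are easy to fit. We ask whether both advantages survive when a sum of $d$ monotone components passes through a monotone link and efficiency may depend on the inputs. We use $L_1$ loss, and assume an input density bounded above and below and enough firms near full efficiency. For Lipschitz links the minimax rate is $n^{-1/2}$ for every fixed $d$. If the slope of the link also has a known positive lower bound, $O(\log n)$ linear programs attain this rate. For an arbitrary monotone link, semidefinite programs attain $n^{-2/(d+4)}$ up to logarithms, which roughly halves the dimension in the rate of the free disposal hull. We then reduce planted constraint satisfaction to frontier estimation. Under an unproved hypothesis on pseudorandom generators, the best polynomial-time exponent for Lipschitz links tends to zero with $d$. Under a sharper unproved hypothesis it is at most $2/(d+2)$, an exponent that we attain when the link is given and $d\ge4$ is even. Constant mean efficiency, with mild boundedness conditions, restores a dimension-free rate in polynomial time.

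**Keywords:** Computational lower bound; linear programming; nonparametric frontier; semidefinite programming; shape constraints

**AMS Subject Classification:** 62G08; 62G20; 68Q17

## 1. Introduction

A production frontier $\rho(\mathbf x)$ is the largest output obtainable from the inputs $\mathbf x\in\mathcal R_+^d$. A firm producing $y$ has efficiency $y/\rho(\mathbf x)$. The standard nonparametric estimators rest on shape constraints alone. The free disposal hull (FDH) uses monotonicity and converges at the rate $n^{-1/(d+1)}$ (Korostelev et al. 1995). Data envelopment analysis adds concavity and converges at the rate $n^{-2/(d+2)}$ (Kneip et al. 1998). Both are easy to compute, and both are inaccurate with many inputs.

Building on Martins-Filho and Yao (2007), Wang, Xue and Yang (2019) obtained an easily computed estimator whose rate does not depend on $d$. They take $\rho$ to be additive and mean efficiency to be constant, fit a constrained spline regression, and rescale it. Because additivity excludes interactions, they also propose a model that is additive in $\log\rho$. Both models have the form
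$$\rho(\mathbf x)=G\{f_1(x_1)+\cdots+f_d(x_d)\}.\tag{1.1}$$
Economic theory gives no reason to know the link $G$, or to believe that efficiency is unrelated to the inputs.

Model (1.1) is well studied in regression. Horowitz and Mammen (2007) obtained the univariate rate under smoothness, by minimizing a nonconvex criterion. Jacho-Chávez et al. (2010) applied a related model to production, and Kim and Mak (2026) obtained posterior contraction rates for a monotone version. Kalai and Sastry (2009) and Kakade et al. (2011) gave efficient algorithms for monotone Lipschitz links. In these works (1.1) describes a conditional mean or quantile. When efficiency varies with the inputs, only the upper boundary of the data has this form. For the boundary, Peyrache (2024) proposed a tractable separable technology with parametric isoquants.

In this paper we study the rates that polynomial-time estimators can achieve for the frontier (1.1). The table gives the exponent $a$ in the $L_1$ rate $n^{-a}$, ignoring logarithms. Every row assumes bounded monotone components and the sampling conditions (A1) and (A2) of Appendix A.

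| Link and components | Efficiency | Minimax | Polynomial time |
|---|---|---|---|
| Link slope between known positive constants | may depend on inputs | $1/2$ | $1/2$ |
| As above, slope of bounded variation, concave components | may depend on inputs | $2/3$ | $2/3$ |
| Unknown Lipschitz link | may depend on inputs | $1/2$ | between $2/(d+4)$ and $2/(d+2)$ |
| Given Lipschitz link, even $d\ge4$ | may depend on inputs | $1/2$ | $2/(d+2)$ |
| Unknown Lipschitz link | constant mean, as in (A3) | $1/2$ | at least $1/4$, in probability |

The guarantees for our estimators are unconditional. The statement that $2/(d+2)$ cannot be exceeded is conditional on hypothesis (H2), which we do not prove.

The table identifies the role of two features of the model of Wang et al. (2019): a link without flat pieces, and constant mean efficiency. Neither changes the minimax rate for monotone components, but each yields a dimension-free rate in polynomial time. Without either of them, and subject to the hypothesis, additivity can only halve the dimension.

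Our first estimator extends the linear programming envelopes of Hall et al. (1998) and Daouia et al. (2016) to a nonconvex class, by a damped iteration. The second uses the max-norm relaxation (Srebro and Shraibman 2005) and the sampling argument of Schapire et al. (1998) on successively finer grids. The lower bound is related to hardness results for sparse halfspaces (Daniely et al. 2013), halfspaces with input-dependent noise (Diakonikolas and Kane 2022) and tensor completion (Barak and Moitra 2016). Our reduction must in addition produce a monotone frontier, uniform inputs, no observation above the frontier and a positive density everywhere below it.

Section 2 describes the model. Section 3 presents the estimators and the main theorems, and Section 4 gives extensions. Assumptions and proofs are in the appendices. No numerical study is reported.

## 2. Additive Frontier Model with a Link

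We observe independent copies of $(\mathbf X,Y)$, where
$$Y=\rho(\mathbf X)R,\qquad \mathbf X\in[0,1]^d,\quad R\in[0,1],\tag{2.1}$$
and $d\ge2$ is fixed. Integrals are with respect to Lebesgue measure, and the risk of $\hat\rho$ is $\mathrm E\|\hat\rho-\rho\|_1$. We write $[m]=\{1,\ldots,m\}$ and $\mathbf 1=(1,\ldots,1)$.

Let $\mathcal M$ be the class of functions (1.1) with nondecreasing $f_l:[0,1]\to[0,1]$ and nondecreasing $G:[0,d]\to[0,1]$. Let $\mathcal L$ be the subclass in which $G$ is 1-Lipschitz. Both classes allow jumps in the components and flat pieces in the link, as occur with indivisible inputs and outputs.

To exclude flat pieces we use the inverse link. Fix $\kappa\ge1$. Let $\mathcal K_1$ consist of the tuples $(\Lambda,f_1,\ldots,f_d)$ with $f_l$ as above and $\Lambda:[0,1]\to\mathcal R$ such that
$$\Lambda(0)=0,\qquad 1\le\frac{\Lambda(y')-\Lambda(y)}{y'-y}\le\kappa\quad(y<y'),\qquad \sum_lf_l(1)\le\Lambda(1).$$
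Let $\mathcal K_2$ be the subset in which each $f_l$ is concave and $\Lambda'$ has total variation at most $\kappa$. For $\beta=1,2$, put
$$\mathcal F_\beta=\Big\{\Lambda^{-1}\Big(\sum_lf_l\Big):(\Lambda,f_1,\ldots,f_d)\in\mathcal K_\beta\Big\}.$$
Extending $\Lambda^{-1}$ by the value 1 shows that $\mathcal F_2\subset\mathcal F_1\subset\mathcal L\subset\mathcal M$. For $\kappa\ge2$, the class $\mathcal F_1$ contains all monotone additive and log-additive frontiers with values in $[1/2,1]$.

A *polynomial-time estimator* is a randomized algorithm that, for any sample and any $\mathbf x$, returns $\hat\rho(\mathbf x)$ in time polynomial in $n$. The link is *given* if the algorithm may also compare $G(u)$ with $y$ for rational $u$ and $y$.

## 3. Methodology and Theory

### 3.1. *Proposed Method*

**Links without flat pieces.** The envelopment constraints are linear in $(\Lambda,f_1,\ldots,f_d)$, but the volume under the frontier is not. We replace the volume by a linear criterion based on the current estimate.

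Round each $X_{il}$ up to $X_{il}^+$, and each $Y_i$ down to $Y_i^-$, on the grid of multiples of $1/n$. Start from $\hat\rho_0\equiv1$. Given $\hat\rho_t$, minimize
$$J_t(\Lambda,f)=\int\Big\{\sum_lf_l(x_l)-\Lambda(\hat\rho_t(\mathbf x))\Big\}d\mathbf x\quad\text{subject to}\quad\Lambda(Y_i^-)\le\sum_lf_l(X_{il}^+),\quad i\in[n],\tag{3.1}$$
over the members of $\mathcal K_\beta$ that are linear splines with knots on this grid. The integral of $\Lambda(\hat\rho_t)$ is replaced by an average over $n^2$ freshly drawn uniform points. Let $\tilde\rho_t=\Lambda^{-1}(\sum_lf_l)$ be the resulting frontier, and set
$$\hat\rho_{t+1}=\min\{\tilde\rho_t,\ (1-\kappa^{-1})\hat\rho_t+\kappa^{-1}\tilde\rho_t\}.\tag{3.2}$$
Downward corrections are thus accepted in full, while upward corrections are damped. The estimator is $\hat\rho_{LP}=\hat\rho_T$, with $T=\lceil\kappa\log n\rceil$.

**Arbitrary links.** Here we look for cells that lie above the frontier. At resolution $m$, the point $(\mathbf x,y)$ belongs to the cell $(\mathbf i,j)\in[m]^{d+1}$, where $i_l=\max(1,\lceil mx_l\rceil)$ and $j=\max(1,\lceil my\rceil)$.

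The max-norm $\|V\|_{\max}$ of a matrix is the least $t$ such that $V$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $t$. Put $B_n=10d\log n$. We define a convex set $\Gamma_m$ of arrays $v(\mathbf i,j)$ in two cases.

(a) *Unknown link.* Let $k=\lceil(d+1)/2\rceil$. Regard $v$ as a matrix with rows $(i_1,\ldots,i_k)$ and columns $(i_{k+1},\ldots,i_d,j)$, and require $\|v\|_{\max}\le B_n$.

(b) *Given link.* Let $k=\lceil d/2\rceil$ and $Q=2dm+2$. Let $\lambda(j)$ be the least integer $t\in[0,dm]$ with $G(t/m)\ge(j-1)/m$, or $dm+1$ if there is none. Let $\psi_1,\ldots,\psi_{2Q}$ be the functions $\cos\{2\pi\omega\lambda(j)/Q\}$ and $\sin\{2\pi\omega\lambda(j)/Q\}$, for $\omega=0,\ldots,Q-1$. Require
$$v(\mathbf i,j)=\sum_rV_r(\mathbf i)\psi_r(j),\qquad\sum_r\|V_r\|_{\max}\le B_n,$$
where $V_r$ has rows $(i_1,\ldots,i_k)$ and columns $(i_{k+1},\ldots,i_d)$.

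Call $v\in\Gamma_m$ *feasible* if it takes values in $[0,1]$, is nonincreasing in each $i_l$, is nondecreasing in $j$, and vanishes on every cell containing an observation.

Let $\epsilon=(\log^3n/n)^{1/(k+1)}$ and $r_1\equiv1$. For $m=2,4,8,\ldots$, as long as $\tau=m\epsilon\le1/2$, obtain $r_m$ from $r_{m/2}$ as follows. Define
$$\ell_m(\mathbf x)=\{r_{m/2}(\mathbf x-2\mathbf 1/m)-6/m\}_+,\qquad S_m=\{(\mathbf x,y):\ell_m(\mathbf x)<y\le r_{m/2}(\mathbf x)\},$$
with $\ell_m(\mathbf x)=0$ if some $x_l\le2/m$. Regarding arrays as functions that are constant on cells, solve
$$\text{maximize }\int_{S_m}\min(v,2\tau)\quad\text{over feasible }v.\tag{3.3}$$
Put $\tilde r_m(\mathbf x)=\max\{j/m:v(\mathbf i,j)\le\tau\}$, with $\max\emptyset=0$, and
$$r_m=\max\{\ell_m,\min(r_{m/2},\tilde r_m)\}.\tag{3.4}$$
The estimator $\hat\rho_{SDP}$ is the last $r_m$. The truncation in (3.3) rewards excluding many cells, even if each is excluded only weakly. Both estimators are nondecreasing by construction.

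### 3.2. *Asymptotic Properties*

Maximal risks are taken over the stated class of frontiers and over all distributions satisfying (A1) and (A2). Constants $C$ depend only on $d$, $\kappa$ and the constants in the assumptions. The first theorem is a benchmark and follows from standard arguments.

**Theorem 3.1:** *Under (A1) and (A2), the minimax risk is of exact order $n^{-1/2}$ over $\mathcal F_1$ and over $\mathcal L$, and of exact order $n^{-2/3}$ over $\mathcal F_2$. This holds whether or not the link is given.*

**Theorem 3.2:** *Under (A1) and (A2), for known $\kappa$ and $\beta=1,2$,*
$$\sup_{\rho\in\mathcal F_\beta}\mathrm E\|\hat\rho_{LP}-\rho\|_1\le Cn^{-\beta/(\beta+1)}.$$

**Theorem 3.3:** *Under (A1) and (A2), the bound*
$$\mathrm E\|\hat\rho_{SDP}-\rho\|_1\le Cn^{-1/(k+1)}\log^2n$$
*holds (a) over $\mathcal M$, with $k=\lceil(d+1)/2\rceil$, and (b) over $\mathcal L$, with $k=\lceil d/2\rceil$, if the link is given and $d\ge3$.*

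Part (a) needs no regularity beyond monotonicity, and it improves on the FDH rate for every $d\ge3$.

To see how much further one can go, consider the following *planted problem*. Fix $p\in(0,1)$ and $q:\{0,1\}^d\to[0,1]$. Hidden bits $s_{li}$, for $l\in[d]$ and $i\in[m]$, are independent and equal to 1 with probability $p$. We observe independent constraints $(\mathbf I_t,Z_t)$, where $\mathbf I_t$ is uniform on $[m]^d$. Under the null, $Z_t$ is an independent fair coin. Under the alternative,
$$P(Z_t=1\mid\mathbf I_t,s)=q(s_{\mathbf I_t}),\qquad s_{\mathbf i}=(s_{1i_1},\ldots,s_{di_d}).$$
A testing problem is *hard* if no randomized test running in time polynomial in $m$ has both error probabilities tending to zero. Write $|s|$ for the number of ones in $s$. We say that $q$ is of *threshold type* if, for some $\nu\in[d]$, we have $q(s)=0$ exactly when $|s|<\nu$.

**Theorem 3.4:** *Let $q$ be of threshold type and $\gamma>0$. Suppose that a polynomial-time estimator, to which the link may be given, has maximal risk $o(n^{-1/(\gamma+1)})$ over $\mathcal L$ under (A1) and (A2). Then the planted problem with $\lceil m^\gamma\rceil$ constraints is not hard.*

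Let $a_d$ be the supremum of those $a$ for which some polynomial-time estimator has maximal risk $O(n^{-a})$ over $\mathcal L$. Define $a_d^G\ge a_d$ in the same way when the link is given.

**Theorem 3.5:** *Assume (A1) and (A2). Under the pseudorandomness hypothesis (H1), $a_d^G\to0$ as $d\to\infty$. Under the planted satisfiability hypothesis (H2),*
$$\frac1{\lceil(d+1)/2\rceil+1}\le a_d\le a_d^G\le\frac2{d+2},$$
*and $a_d^G=2/(d+2)$ for even $d\ge4$.*

Under (H2), therefore, no polynomial-time estimator attains the minimax rate over $\mathcal L$ once $d\ge3$, and $a_d\sim2/d$. For an unknown link the two bounds on $1/a_d$ differ by at most one, and we do not close this gap.

The hard instances have step components, a staircase link and an efficiency distribution that changes quickly with the inputs. Their inputs are uniform. Under (H2), their conditional efficiency densities lie between $1/4$ and $3$.

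### 3.3. *Implementation*

Problem (3.1) is a linear program with $O(dn)$ variables and constraints. Problem (3.3) is a semidefinite program involving at most $n^2$ cells. Each estimator solves $O(\log n)$ programs, so both run in polynomial time.

It suffices to solve (3.3) with tolerance $n^{-4}$. One then clips the array to $[0,1]$, sets it to zero on occupied cells and takes its largest monotone minorant. The result is within $O(n^{-3})$ of $\Gamma_m$ and of the optimal value, which does not affect the proof.

## 4. Extensions

**Extension 1:** Suppose that mean efficiency is constant, as in Wang et al. (2019). Their two-step plan of regression followed by rescaling then extends to $\mathcal L$. For the first step we adapt defensive forecasting (Vovk et al. 2005), in the spirit of Kalai and Sastry (2009).

Take $n$ even, and let $m$ be the power of two in $[n,2n)$. For $i\in[m]$, let $\mathbf e(i)$ be the indicator vector of the dyadic subintervals of $[m]$ that contain $i$. For an input $\mathbf x$ with cell indices $i_1,\ldots,i_d$ and a level $c=(j-1)/(m-1)$, put
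$$\phi(\mathbf x,c)=(\mathbf e(i_1),\ldots,\mathbf e(i_d),\mathbf e(j)).$$
Start with $W_1=0$. At step $t\le n/2$, write $\sigma(c)=\langle W_t,\phi(\mathbf x,c)\rangle$ and define a random level $C_t(\mathbf x)$ as follows.

- If $\sigma(0)\le0$, take the level 0.
- Otherwise, if $\sigma(1)\ge0$, take the level 1.
- Otherwise, take the first adjacent levels $c<c'$ with $\sigma(c)>0\ge\sigma(c')$, and randomize between them so that $\sigma$ has mean zero.

Then set $W_{t+1}=W_t+\{Y_t-C_t(\mathbf X_t)\}\phi(\mathbf X_t,C_t(\mathbf X_t))$. Let $\hat g(\mathbf x)$ be the average over $t$ of the means of $C_t(\mathbf x)$ under this randomization.

In the second step put $\delta=n^{-1/4}\log n$. Let $\hat\theta$ be the least $\theta\ge0$ for which at most a fraction $\delta$ of the remaining firms have $Y_i>\theta\hat g(\mathbf X_i)$, or 1 if there is none. The estimator $\hat\theta\hat g$ runs in polynomial time.

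**Theorem 4.1:** *Under (A1)–(A3), uniformly over $\rho\in\mathcal L$, $\|\hat\theta\hat g-\rho\|_1=O_p(n^{-1/4}\log n)$.*

We do not claim that this exponent is optimal.

**Extension 2:** The proof of Theorem 3.3(a) uses only monotonicity and the separability of one group of inputs. It therefore holds for every nondecreasing frontier with values in $[0,1]$ of the form $H\{g(x_1,\ldots,x_k),x_{k+1},\ldots,x_d\}$, where $H$ is nondecreasing in its first argument and $k=\lceil(d+1)/2\rceil$. By Theorem 3.5, under (H2), full additivity can lower the reciprocal of the polynomial-time exponent by at most one more.

## Appendix A. Assumptions

Fix constants $0<c_1\le1\le c_2$, $0<c_3\le1/4$ and $c_4\ge1$.

(A1) The pairs $(\mathbf X_i,R_i)$ are i.i.d., and $\mathbf X$ has a density on $[0,1]^d$ with values in $[c_1,c_2]$.

(A2) $P(R>1-t\mid\mathbf X)\ge c_3t$ for $0\le t\le1$.

(A3) $\mathrm E(R\mid\mathbf X)=\mu_R$ is constant, $\rho\ge1/2$, and $P(R>1-t\mid\mathbf X)\le c_4t$ for $0\le t\le1$.

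When $R$ is independent of $\mathbf X$, the two tail bounds follow from condition (A2) of Wang et al. (2019). Assumption (A3) is used only in Theorem 4.1. The next two hypotheses are used only in Theorem 3.5.

(H1) For every $\gamma>0$ there is a predicate $\Pi:\{0,1\}^w\to\{0,1\}$ with $\Pi(0,\ldots,0)\ne\Pi(1,\ldots,1)$ for which the following problem is hard. A hidden string is uniform on $\{0,1\}^m$. One observes $\lceil m^\gamma\rceil$ independent uniform $w$-tuples of distinct indices, each with a label. The labels are either independent fair coins or the values of $\Pi$ on the indexed bits.

(H2) For $p=2/3$, $q(s)=\{1-(-1/2)^{|s|}\}/2$ and every $\gamma<d/2$, the planted problem with $\lceil m^\gamma\rceil$ constraints is hard.

Hypothesis (H1) is the assumption on the generator of Goldreich (2000) used by Daniely and Vardi (2021), with one added condition on $\Pi$. The XOR–majority candidates of Applebaum and Lovett (2018) meet that condition when the number of XORed bits is even.

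In (H2), the label is independent of any $d-1$ of the indexed bits. The threshold $m^{d/2}$ is the one predicted for problems with this property by Feldman et al. (2018) and Kothari et al. (2017). Lemma B.6 proves it for low-degree statistics, in the sense of Brennan et al. (2021).

## Appendix B. Lemmas and Proofs

A function $u$ *envelops* the data if $u(\mathbf X_i)\ge Y_i$ for all $i$. We take $n\ge3$ throughout.

**Lemma B.1:** *Let $\mathcal U$ be a fixed finite family of nonnegative measurable functions. Let $\Delta(\mathcal U)$ be the maximum of $\int(\rho-u)_+$ over its enveloping members, or zero if there are none. Under (A1) and (A2), $\mathrm E\Delta(\mathcal U)\le C(1+\log|\mathcal U|)/n$.*

**Proof.** Since $\rho\le1$,
$$P\{Y>u(\mathbf X)\}\ge c_1c_3\int(\rho-u)_+.\tag{B1}$$
Hence $P\{\Delta(\mathcal U)>t\}\le\min(1,|\mathcal U|e^{-c_1c_3nt})$. Integrate over $t$. ■

**Lemma B.2:** *Let $0<\eta<1$, and let the class be $\mathcal L$ with $\beta=1$ or $\mathcal F_2$ with $\beta=2$. There is a family $\mathcal U_\eta$ with $\log|\mathcal U_\eta|\le C\eta^{-1/\beta}$ such that every $\rho$ in the class has some $u\in\mathcal U_\eta$ with $u\ge\rho$ and $\int(u-\rho)\le C\eta$.*

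**Proof.** We use three entropy bounds on an interval (van der Vaart and Wellner 1996, Section 2.7). Bounded monotone functions have $L_1$ bracketing entropy $O(\eta^{-1})$. Bounded Lipschitz functions have uniform entropy $O(\eta^{-1})$. Bounded Lipschitz convex functions have uniform entropy $O(\eta^{-1/2})$.

A concave nondecreasing $f_l$ is 1-Lipschitz on $(2^{-j-1},2^{-j}]$ after this interval is rescaled to length one. Approximate it there from above within $\eta2^{j/2}$, using the constant 1 once that number exceeds 1. The errors sum to $O(\eta)$ in $L_1$, and the entropies sum to $O(\eta^{-1/2})$. For $\mathcal F_2$, the derivative $G'$ has variation at most $\kappa+1$, so $G$ is a difference of two convex functions with bounded Lipschitz constants.

In both cases we can therefore choose, from families of the stated size, functions $f_l\le u_l\le1$ with $\int(u_l-f_l)\le C\eta$, and a function $\tilde G$ with $G\le\tilde G\le G+\eta$. Then $u=\tilde G(\sum_lu_l)$ satisfies $\rho\le u\le\rho+\eta+\sum_l(u_l-f_l)$. ■

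**Lemma B.3:** *Let $M$ be a power of two, and define $\mathbf e(i)$ on $[M]$ as in Section 4. Then $\|\mathbf e(i)\|^2=1+\log_2M$. Every monotone $g:[M]\to[0,1]$ has the form $\langle w,\mathbf e(\cdot)\rangle$ with $\|w\|^2\le1+\log_2M$.*

**Proof.** Each point lies in one dyadic interval of each length. An initial or final segment is a disjoint union of at most $1+\log_2M$ dyadic intervals. A monotone $g$ is a convex combination of indicators of such segments, the empty one included. ■

Put $\rho_m^+(\mathbf x)=\rho(\mathbf x+\mathbf 1/m)+3/m$ when $\mathbf x+\mathbf 1/m\in[0,1]^d$, and $\rho_m^+(\mathbf x)=1$ otherwise. Then $\rho_m^+\ge\rho$ and $\int(\rho_m^+-\rho)\le(d+3)/m$.

**Lemma B.4:** *In both cases of Theorem 3.3, for each power of two $m\le n$, there is a feasible $v^*$ with values in $\{0,1\}$ that equals 1 at every $(\mathbf x,y)$ with $\rho_m^+(\mathbf x)<y\le1$.*

**Proof.** In case (a), let
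$$v^*(\mathbf i,j)=1\{\rho(\mathbf i/m)<(j-1)/m\}.$$
This array has the required monotonicity, vanishes on occupied cells and equals 1 above $\rho_m^+$. Order its $m^k$ rows by the value of $\sum_{l\le k}f_l(i_l/m)$. Every column is then monotone. By Lemma B.3, the entries are inner products of row and column vectors with squared norms at most $1+k\log_2m\le B_n$. The Gram matrix of these vectors shows that $\|v^*\|_{\max}\le B_n$.

In case (b), put $\alpha=\lceil m\sum_{l\le k}f_l(i_l/m)\rceil$ and $\alpha'=\lceil m\sum_{l>k}f_l(i_l/m)\rceil$, and let
$$v^*=1\{G((\alpha+\alpha')/m)<(j-1)/m\}=1\{\alpha+\alpha'-\lambda(j)<0\}.$$
Since $0\le G((\alpha+\alpha')/m)-\rho(\mathbf i/m)\le2/m$, only membership in $\Gamma_m$ needs proof.

The integer $t=\alpha+\alpha'-\lambda(j)$ lies among the $Q$ consecutive integers $-dm-1,\ldots,dm$. Discrete Fourier expansion on this range gives
$$1\{t<0\}=\sum_{\omega=0}^{Q-1}b_\omega\cos(2\pi\omega t/Q+\theta_\omega).$$
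Here $b_0=1/2$, and $0\le b_\omega\le1/\{2\min(\omega,Q-\omega)\}$ for $\omega\ne0$ by summing a geometric series. Thus $\sum b_\omega\le2+\log Q$.

Separate $\lambda(j)$ by the addition formula. The resulting coefficient matrices are $b_\omega$ times the cosine or the sine of $2\pi\omega(\alpha+\alpha')/Q+\theta_\omega$. Each such cosine or sine is an inner product of two planar unit vectors, one depending on the row and one on the column. Hence $\sum_r\|V_r\|_{\max}\le4+2\log Q\le B_n$. ■

**Lemma B.5:** *At each stage of the construction of $\hat\rho_{SDP}$,*
$$\mathrm E\int(\rho-\tilde r_m)_+\le\frac{Cm^k\log^3n}{n\tau^2}.$$

**Proof.** By Grothendieck's inequality, if $\|V\|_{\max}\le1$, then $V/2$ is a convex combination of rank-one sign matrices (see Srebro and Shraibman 2005). Let $\mathcal E$ consist of these sign matrices in case (a), and of their products with the $\psi_r$ in case (b). The matrices have at most $m^k$ rows and columns, so $\log|\mathcal E|\le Cm^k$. The family $\mathcal E$ is symmetric, and every $v\in\Gamma_m$ is a convex combination of members of $2B_n\mathcal E$.

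Sample $N=\lceil C\tau^{-2}\log^3n\rceil$ members according to this combination. Hoeffding's inequality and a union bound over the $m^{d+1}$ cells show that some average $\bar v$ of $N$ members satisfies $\|\bar v-v\|_\infty\le\tau/3$.

To each such average associate the function
$$u(\mathbf x)=\max\{j/m:\bar v(\mathbf i,j)\le\tau/2\}.$$
These functions form a fixed family $\mathcal U$ with $\log|\mathcal U|\le CNm^k$. Now take $v$ to be the solution of (3.3). Because $v$ vanishes on occupied cells, $u$ envelops the data. Because $\bar v\le\tau/2$ implies $v\le\tau$, we have $u\le\tilde r_m$. Therefore $\int(\rho-\tilde r_m)_+\le\Delta(\mathcal U)$, and Lemma B.1 applies. ■

**Lemma B.6:** *Consider the problem in (H2), with $N=\lceil m^\gamma\rceil$ constraints and $\gamma<d/2$. Let $T$ be any sum of functions, each depending on at most $K=o(m^{1-2\gamma/d})$ constraints. Then, uniformly in $T$, the difference between its two expectations is $o(1)$ times its null standard deviation.*

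**Proof.** Put $\xi_{li}=(-1/2)^{s_{li}}$, which has mean zero, and $\chi_s(\mathbf i)=\prod_l\xi_{li_l}$. The likelihood ratio is
$$\mathrm E_s\prod_t\{1+(1-2Z_t)\chi_s(\mathbf I_t)\}=\sum_{A\subset[N]}L_A,\qquad L_A=\mathrm E_s\prod_{t\in A}(1-2Z_t)\chi_s(\mathbf I_t).$$
Under the null the $L_A$ are orthogonal, and $L_A$ is orthogonal to $T$ when $|A|>K$.

Let $\xi'$ be an independent copy of $\xi$, and put $U=m^{-1}\sum_i\xi_{1i}\xi'_{1i}$. Then $\mathrm E_0L_A^2=(\mathrm EU^{|A|})^d$. Hoeffding's inequality gives $\mathrm E|U|^j\le(Cj/m)^{j/2}$. Consequently
$$\sum_{1\le|A|\le K}\mathrm E_0L_A^2\le\sum_{j=1}^K\{N(CK/m)^{d/2}\}^j\to0.$$
The claim follows from the Cauchy–Schwarz inequality. ■

### Proof of Theorem 3.1

Choose an enveloping member $u$ of $\mathcal U_\eta$ with the least integral. By Lemma B.2, $\int(u-\rho)\le C\eta$, so
$$\|u-\rho\|_1=\int(u-\rho)+2\int(\rho-u)_+\le C\eta+2\Delta(\mathcal U_\eta).$$
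Lemma B.1 with $\eta=n^{-\beta/(\beta+1)}$ gives the upper bounds.

For the lower bounds, let $\mathbf X$ and $R$ be independent and uniform, and take $\Lambda(y)=y$. Let $\varphi\ge0$ be a nonzero smooth function supported in $[0,1]$, and put
$$\rho_\omega(\mathbf x)=\frac12+\frac{x_1}4-\frac{x_1^2}{16}+cM^{-\beta}\sum_{j=1}^M\omega_j\varphi(Mx_1-j+1),\qquad\omega\in\{0,1\}^M.$$
For small $c$ these functions belong to $\mathcal F_\beta$. Changing one $\omega_j$ changes the frontier by a constant multiple of $M^{-\beta-1}$ in $L_1$. It changes the law of the sample by $O(nM^{-\beta-1})$ in total variation. Take $M$ to be a large multiple of $n^{1/(\beta+1)}$. Assouad's lemma then gives a lower bound of order $M^{-\beta}$. ■

### Proof of Theorem 3.2

*Underestimation by feasible frontiers.* Let $\tilde\rho$ be any frontier that is feasible in (3.1). Its shift $\tilde\rho\{(\mathbf x+\mathbf 1/n)\wedge\mathbf 1\}$ belongs to $\mathcal F_\beta$, and the integral of the shift exceeds that of $\tilde\rho$ by at most $d/n$. If $u\in\mathcal U_\eta$ is an upper approximation of the shift, then $u+1/n$ envelops the data. With $\eta=n^{-\beta/(\beta+1)}$, Lemmas B.1 and B.2 give a random variable $\Delta$ such that
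$$\int(\rho-\tilde\rho)_+\le\Delta\ \text{ for all feasible }\tilde\rho,\qquad\mathrm E\Delta\le C\eta.$$

Put $U_t=\int(\rho-\hat\rho_t)_+$. By (3.2), $U_{t+1}\le(1-\kappa^{-1})U_t+\Delta$. Since $U_0=0$, we have $U_t\le\kappa\Delta$ for all $t$.

*Comparison with the true frontier.* Let $(\Lambda^*,f^*)\in\mathcal K_\beta$ represent $\rho$. Its linear interpolant on the grid is feasible in (3.1). By monotonicity, interpolation changes $J_t$ by at most $C/n$.

The Monte Carlo error in $J_t$ is, uniformly in $\Lambda$, at most $\kappa$ times the Kolmogorov distance between the empirical and true laws of $\hat\rho_t$ at $n^2$ uniform points. This distance has mean $O(1/n)$. Hence the computed solution $(\Lambda,f)$ satisfies
$$J_t(\Lambda,f)\le J_t(\Lambda^*,f^*)+\zeta_t,\qquad\mathrm E\zeta_t\le C/n.$$

*Contraction.* Let $h(u)=\min(u,\kappa u)$. Every admissible inverse link satisfies $\Lambda(y)-\Lambda(y')\ge h(y-y')$. Moreover, (3.2) says that $\kappa(\hat\rho_{t+1}-\hat\rho_t)=h(\tilde\rho_t-\hat\rho_t)$. With $D_t=\int(\hat\rho_t-\rho)$, we obtain
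$$\kappa(D_{t+1}-D_t)\le J_t(\Lambda,f)\le-\int h(\hat\rho_t-\rho)+\zeta_t=-D_t+(\kappa-1)U_t+\zeta_t.$$
Thus $\mathrm ED_{t+1}\le(1-\kappa^{-1})\mathrm ED_t+C\eta$, and $\mathrm ED_T\le e^{-T/\kappa}+C\eta$. Finally, $\|\hat\rho_T-\rho\|_1=D_T+2U_T$. ■

### Proof of Theorem 3.3

In both cases $k\ge2$. By induction, each $r_m$ is nondecreasing with values in $[0,1]$. Hence $\ell_m\le r_{m/2}$, and a change of variables bounds the volume of the band by
$$|S_m|\le(2d+6)/m.\tag{B2}$$
We control underestimation and overestimation separately. Put
$$U_m=\int(\rho-r_m)_+,\qquad O_m=\int(r_m-\rho_m^+)_+,$$
so that $U_1=O_1=0$.

*Underestimation.* Since $r_m\ge\min(r_{m/2},\tilde r_m)$, Lemma B.5 gives
$$\mathrm EU_m-\mathrm EU_{m/2}\le\frac{Cm^k\log^3n}{n(m\epsilon)^2}=C(m\epsilon)^{k-2}\epsilon\le C\epsilon.\tag{B3}$$

*Overestimation.* Let $v$ solve (3.3), and let $v^*$ be as in Lemma B.4. The array $v'=(1-2\tau)v+2\tau v^*$ is feasible. Everywhere,
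$$\min(v',2\tau)\ge\min(v,2\tau)-4\tau^2.$$
On the set $E=S_m\cap\{v^*=1,\ v\le\tau\}$ we have the stronger bound
$$\min(v',2\tau)=2\tau\ge\min(v,2\tau)+\tau.$$
Optimality of $v$ implies $\tau|E|\le4\tau^2|S_m|$. By (B2), $|E|\le C\epsilon$.

Consider a point with $\rho_m^+(\mathbf x)<y\le r_m(\mathbf x)$. By (3.4), either $y\le\ell_m(\mathbf x)$, or the point lies in $S_m$ and $y\le\tilde r_m(\mathbf x)$. In the second case $v\le\tau$, by monotonicity in $j$, and $v^*=1$, so the point lies in $E$. Points of the first kind have volume at most $\int(\ell_m-\rho)_+$. The substitution $\mathbf x'=\mathbf x-2\mathbf 1/m$ shows that this integral is at most $O_{m/2}$. Therefore
$$O_m\le O_{m/2}+C\epsilon.\tag{B4}$$

There are $O(\log n)$ stages, and the last has $1/m<4\epsilon$. At that stage, (B3) and (B4) give
$$\mathrm E\|r_m-\rho\|_1\le\mathrm EU_m+\mathrm EO_m+(d+3)/m\le C\epsilon\log n.$$
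Since $3/(k+1)\le1$, the theorem follows. ■

### Proof of Theorem 3.4

*A frontier that encodes the hidden bits.* Let $h=1/\{2(d+1)m\}$. For $x_l$ in the $i$th of the $m$ grid intervals, put
$$f_l(x_l)=\frac{(d+1)(i-1)+s_{li}}{(d+1)m}.$$
These functions are nondecreasing with values in $[0,1]$. For integers $J\ge0$ and $0\le t\le d+1$, define the link on $[0,d]$ by
$$G\left(\frac{(d+1)J+t}{(d+1)m}\right)=\frac12+hJ+h\min\{(t-\nu+1)_+,1\}.$$
It is continuous and nondecreasing, has slope at most $1/2$ and takes values in $[1/2,1]$. It does not depend on $s$.

Write $b(\mathbf i)=1/2+h\sum_l(i_l-1)$. On the input cell $\mathbf i$, the resulting frontier $\rho_s\in\mathcal L$ equals
$$b(\mathbf i)+h\,1\{|s_{\mathbf i}|\ge\nu\}.$$
Call $\mathbf i$ a *hole* if $|s_{\mathbf i}|<\nu$. Holes are exactly the cells with $q(s_{\mathbf i})=0$.

*Generating firms from constraints.* Let $q_0$ be the least positive value of $q$. Put $\pi=h/q_0$, which is at most $1/2$ for large $m$, and $n=\lfloor q_0m^{\gamma+1}\rfloor$. Generate each of $n$ firms independently as follows.

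1. With probability $\pi$, take the next unused constraint $(\mathbf I,Z)$. Otherwise draw $\mathbf I$ uniformly and set $Z=0$.
2. Draw $\mathbf X$ uniformly from the cell $\mathbf I$.
3. If $Z=1$, draw $Y$ uniformly from $(b(\mathbf I),b(\mathbf I)+h]$. If $Z=0$, draw it uniformly from $[0,b(\mathbf I)]$.

Since $n\pi\le m^\gamma/6$, the first half of the constraints suffices with probability tending to one. We may therefore analyse the procedure as though the supply were unlimited.

Under the alternative and given $s$, the firms are i.i.d. and $\mathbf X$ is uniform. In cell $\mathbf i$, the conditional density of $Y$ is
$$\frac{1-\pi q(s_{\mathbf i})}{b(\mathbf i)}\ \text{ on }[0,b(\mathbf i)],\qquad\frac{q(s_{\mathbf i})}{q_0}\ \text{ on }(b(\mathbf i),b(\mathbf i)+h].$$
It vanishes above $\rho_s$ and is at least $1/2$ below it. Hence $R=Y/\rho_s(\mathbf X)$ has conditional density between $1/4$ and $\max(2,1/q_0)$ on $[0,1]$. So (A1) and (A2) hold, and the assumed estimator satisfies $\mathrm E\|\hat\rho-\rho_s\|_1=o(h)$ uniformly in $s$.

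*The test.* For each constraint $(\mathbf I_t,Z_t)$ in the second half, draw $\mathbf X_t'$ uniformly from its cell and put
$$A_t=1\{\hat\rho(\mathbf X_t')<b(\mathbf I_t)+h/2\}.$$
Let $T$ be the average of $A_t(1-2Z_t)$. Under the null, these $Z_t$ are fair coins independent of the $A_t$, so $T\to0$ in probability.

Under the alternative, $A_t$ differs from the indicator that $\mathbf I_t$ is a hole with probability at most $2\mathrm E\|\hat\rho-\rho_s\|_1/h\to0$. Every hole has $Z_t=0$. By the law of large numbers for the hidden bits, the fraction of holes tends to $p_0=P\{\mathrm{Bin}(d,p)<\nu\}>0$. Hence $T\to p_0$ in probability.

The test that rejects when $T>p_0/2$ runs in polynomial time, and both of its error probabilities tend to zero. ■

### Proof of Theorem 3.5

The function $q$ in (H2) is of threshold type with $\nu=1$. Theorem 3.4 gives $a_d^G\le1/(\gamma+1)$ for every $\gamma<d/2$, so $a_d^G\le2/(d+2)$. Theorem 3.3 gives the lower bounds on $a_d$ and $a_d^G$.

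Now assume (H1), fix $\gamma>0$, and take the predicate $\Pi$ supplied for $\gamma+1$. After complementing the labels if necessary, $\Pi(0,\ldots,0)=0$ and $\Pi(1,\ldots,1)=1$. For $d\ge2w$, let $q(s)$ be the average of $\Pi(s_{l_1},\ldots,s_{l_w})$ over ordered tuples of distinct positions in $[d]$. Let $\nu\in[w]$ be the least number of ones in a string accepted by $\Pi$.

If $|s|<\nu$, then $q(s)=0$. If $\nu\le|s|\le d-w$, the entries of $s$ can supply an accepted string with $\nu$ ones. If $|s|\ge w$, they can supply the string of all ones. Since $d\ge2w$, these cases are exhaustive, and $q$ is of threshold type.

Given an instance of the problem in (H1), form $d$ disjoint blocks of $m'=\lfloor m/d\rfloor$ indices. Keep the tuples whose indices lie in $w$ different blocks, an event with probability bounded away from zero. Complete each kept tuple with a uniform index from every remaining block, and list the indices in block order.

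The completed tuple is uniform on $[m']^d$. Given this tuple, the positions and order of the original indices are uniform. With probability tending to one, we thus obtain $\lceil m'^\gamma\rceil$ constraints of the planted problem with $p=1/2$ and this $q$. Fair labels remain fair. That planted problem is therefore hard, and Theorem 3.4 gives $a_d^G\le1/(\gamma+1)$ for all $d\ge2w$. Since $\gamma$ was arbitrary, $a_d^G\to0$. ■

### Proof of Theorem 4.1

Write $C_t=C_t(\mathbf X_t)$ and $K=\|\phi\|^2=(d+1)(1+\log_2m)$. At every step, $|\sigma|\le nK$.

For any $y\in[0,1]$, the product $(y-C_t)\sigma(C_t)$ is nonpositive in the two nonrandomized cases. In the randomized case its mean is at most $nK/(m-1)\le2K$, because $\sigma(C_t)$ has mean zero and the two levels are adjacent. Expanding the square gives $\mathrm E\|W_{t+1}\|^2\le\mathrm E\|W_t\|^2+5K$. So the final vector $W$ satisfies $\mathrm E\|W\|^2\le Cn\log n$.

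Let $g=\mu_R\rho$ and $F=\sum_lf_l$. Extend $\mu_RG$ to $[-1,d+1]$ with slope one outside $[0,d]$. The extension is nondecreasing and 1-Lipschitz, and its range contains $[0,1]$. Let $\Lambda(c)$ be the least point at which it equals $c$. Then
$$\{g(\mathbf x)-c\}\{F(\mathbf x)-\Lambda(c)\}\ge\{g(\mathbf x)-c\}^2.$$

By Lemma B.3 there is a vector $w$ with $\|w\|^2\le C\log n$ and $\langle w,\phi(\mathbf x,c)\rangle=F(\mathbf i/m)-\Lambda(c)$. Replacing $F(\mathbf X)$ by its rounded version has mean absolute error at most $dc_2/m$. Since $\mathrm E(Y\mid\mathbf X)=g(\mathbf X)$,
$$\sum_t\mathrm E\{g(\mathbf X_t)-C_t\}^2\le\mathrm E\langle w,W\rangle+C\le C\sqrt n\log n.$$
Jensen's inequality and (A1) give $\mathrm E\int(\hat g-g)^2\le Cn^{-1/2}\log n$. In particular, $\|\hat g-g\|_1=o_p(\delta)$.

Condition on the first half of the sample. By (B1) and (A3), the probability that a new firm has $Y>\theta\hat g(\mathbf X)$ lies between two constant multiples of $\int(\rho-\theta\hat g)_+$. Also $\mu_R\ge c_3/2$, by (A2).

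At $\theta=1/\mu_R$, this probability is $o_p(\delta)$. At $\theta=(1-B\delta)/\mu_R$, it is at least $c_1c_3B\delta/2-o_p(\delta)$. For a large constant $B$, the latter exceeds $2\delta$ with probability tending to one. Since $n\delta\to\infty$, Chebyshev's inequality for the two binomial counts gives
$$P(1-B\delta\le\hat\theta\mu_R\le1)\to1.$$
Hence $\|\hat\theta\hat g-\rho\|_1=O_p(\delta)$. ■
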